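# Multiple Descent from Implicit Group Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the diagonally grouped linear network $w_l=u_l^2v_l$ learns from noisy data when training is not stopped early. Take isotropic Gaussian features in $L$ groups of size $d$, with sample size $n$ proportional to $d$. We prove that gradient flow from a small initialization recruits groups one at a time until it has just enough to interpolate. Its risk then has a pole at *every multiple of the group size*, however overparameterized the model is. On both sides of $n=kd$ the risk is $k\sigma_k^2/|n/d-k|$ to leading order, where $\sigma_k^2$ is the noise variance plus the signal energy outside the $k$ strongest groups. Between the poles it is bounded. The poles appear for initialization scales $o(d^{-1/2})$, and this scale is sharp. For each fixed $d\ge2$, the expected risk also diverges at the multiples of $d$ as the initialization vanishes. Convex regularizers with the symmetries of the network produce none of these poles, and neither do groups of size one.

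## 1 Introduction

**Motivation.** Li, Nguyen, Hegde and Wong (2023) introduced the diagonally grouped linear neural network (DGLNN), in which the coordinates of a group share a squared gate. They proved that early-stopped training recovers group-sparse signals, by gradient flow for orthogonal designs and by weight-normalized gradient descent for incoherent ones. They also showed that, for some time-dependent loss, the dynamics is not a mirror flow.

Their experiments show the error rising after the best stopping time, and their theory does not say where it ends. For diagonal networks, mirror flow identifies the end point as the minimizer of a convex regularizer (Woodworth et al., 2020). It is not clear whether losing this description only complicates the analysis or also changes the statistics.

| | Estimator | Features | Risk for $n<p$ |
|---|---|---|---|
| Hastie et al. (2022) | minimum $\ell_2$ norm | isotropic | finite |
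| Li & Wei (2021) | minimum $\ell_1$ norm | isotropic | finite, can be non-monotone |
| Bodin & Macris (2022), Huang et al. (2026) | ridgeless regression | anisotropic or heterogeneous | peaks set by the data |
| This paper | DGLNN at convergence | isotropic | poles at $n=d,2d,\dots$ |

Table 1: Interpolation with $n$ samples and $p$ features in the proportional limit.

**Background.** Least squares has a risk pole at $n=p$ (Belkin et al., 2020; Hastie et al., 2022). Further peaks can come from kernels, anisotropy or heterogeneous samples (Liang et al., 2020; Chen et al., 2021; Bodin & Macris, 2022; Huang et al., 2026; Moisescu-Pareja & Dohmatob, 2026). The closest result for isotropic data is that of Li & Wei (2021). The minimum $\ell_1$ interpolant can descend several times, but its limiting risk is finite whenever $n/p<1$. Muthukumar et al. (2020), Chatterji & Long (2022) and Chinot et al. (2022) bound the risk of sparse or group-sparse interpolants.

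On the dynamical side, small initialization is expected to produce greedy, saddle-to-saddle learning (Li, Luo & Lyu, 2021; Jacot et al., 2021; see also Yarotsky et al., 2026). For diagonal networks this is proved by Berthier (2023) and Pesme & Flammarion (2023). Kunin et al. (2025) propose a general limiting algorithm with dormant and active units, and prove that it is the limit in the diagonal case. Time-warped mirror flows (Azulay et al., 2021; Vega et al., 2026) allow one common change of clock, whereas each group of a DGLNN has its own. This leads us to ask:

> If a grouped network is trained to interpolation, does it overfit as a convex group penalty would?

**Our contributions.** It does not. We identify the groups used by the final interpolant (Theorem 1). We show that the risk diverges at each multiple of $d$ and find the leading constant on both sides (Theorem 2). We locate the initialization scale at which the poles appear (Theorem 3), and show that groups of size two already cause a divergence in expectation (Theorem 4).

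To our knowledge, this is the first proof that training dynamics alone can create arbitrarily many risk poles on isotropic data. It also strengthens the negative result of Li et al. (2023): for the ordinary squared loss on typical data, no symmetric convex regularizer explains the limit, even one chosen after seeing the data.

**Our techniques.** We compare the flow with a race between dormant groups, in the spirit of Kunin et al. (2025). Three estimates make the comparison rigorous, uniformly in the dimension. First, the activation time of a group is stable under perturbations of its input and quantitatively monotone in that input. This separates even identically distributed groups. Second, a recruited group cannot be lost, because the loss has already fallen below what any smaller model can reach. Third, an order statistic of the gates is controlled by the residual. This replaces the Bregman divergence of mirror flow, and its proof uses Łojasiewicz's idea of bounding length by a gradient inequality.

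## 2 Setup

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm. For an $a\times b$ matrix, $s_{\min}$ is the smallest of its $\min(a,b)$ singular values. The positive constants $c,C$ may change from line to line and never depend on $d$ or $\alpha$, unless the dimensions are fixed. We write $\asymp$ for equality up to such constants, and "whp" for "with probability tending to one".

**Observation model.** There are $L$ groups of size $d$, and $n<p=Ld$. After dividing the data by $\sqrt n$,
$$y=Xw^\star+\xi,\qquad X=[X_1,\dots,X_L].$$
The entries of $X$ are $N(0,1/n)$, those of $\xi$ are $N(0,\sigma^2/n)$ with $\sigma>0$, and all are independent. The excess prediction risk is $R(w)=\|w-w^\star\|^2$. Order the groups so that $b_l=\|w_l^\star\|$ is nonincreasing, and put
$$\sigma_k^2=\sigma^2+\sum_{l>k}b_l^2 .$$
Ties and zeros among the $b_l$ are allowed.

**Assumption 1.** The numbers $L,\sigma,b_1,\dots,b_L$ are fixed, $d\to\infty$, and $n/d\to\gamma\in(0,L)$.

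For $A\subseteq[L]$, let $P_A$ be the projector onto the column space of $X_A$, and let $r_A=(I-P_A)y$. Let $\hat w^A$ be the least-squares fit $X_A^+y$, padded with zeros. Define
$$\mu_j=\min_{|A|=j}s_{\min}(X_A),\qquad \mu_0=\infty,\qquad \varrho_j=\min_{|A|=j}\|r_A\|.$$

**Gradient dynamics.** Set $w_l=u_l^2v_l$, with gate $u_l\in\mathbb R$ and $v_l\in\mathbb R^d$, and let $r=y-Xw$. Gradient flow on $\frac12\|r\|^2$ is
$$\dot u_l=2u_l\langle v_l,X_l^\top r\rangle,\qquad \dot v_l=u_l^2X_l^\top r,\qquad u_l(0)=\alpha\in(0,1],\quad v_l(0)=0. \tag{1}$$
Li et al. (2023) use $v(0)=0$ in their experiments without normalization. Their balancing identity, which follows Du et al. (2018), gives
$$u_l^2=\phi(v_l),\qquad \phi(z):=\alpha^2+2\|z\|^2 .$$
Hence $\|w_l\|\le u_l^3$ and $|\dot u_l|\le\sqrt2\|\dot v_l\|$. Direct differentiation gives
$$\dot w_l=K_lX_l^\top r,\qquad u_l^4I\preceq K_l:=u_l^4I+4u_l^2v_lv_l^\top\preceq3u_l^4I, \tag{2}$$
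$$-\|r\|\tfrac{d}{dt}\|r\|=\|\dot u\|^2+\|\dot v\|^2. \tag{3}$$
By (3), the parameters move at most $\|y\|\sqrt t$ in any time interval of length $t$. The flow therefore exists for all time.

## 3 Analysis of Gradient Flow

### 3.1 First Attempt: A Convex Regularizer

One might hope that the limit resembles the interpolant of minimum group-lasso norm, or of a similar penalty. Call $\Psi:\mathbb R^p\to\mathbb R$ a *symmetric convex regularizer* if it is convex, has $0$ as its unique minimizer, and is invariant under permutations of the groups and orthogonal maps within groups.

**Lemma 1.** *If $w$ minimizes a symmetric convex regularizer subject to $Xw=y$, then $\|w\|\le L\|X^+y\|$.*

All such interpolants thus have bounded risk whp for every $\gamma<L$, and finite expected risk when $n\le p-2$. For $d=1$, the flow (1) is a mirror flow with dual coordinates $\arctan(\sqrt2v_l/\alpha)/(\sqrt2\alpha)$, so Lemma 1 covers its limit. We will see that the conclusion fails for larger groups.

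### 3.2 Layer Balancing and Group Selection

Let $u_{(j)}$ denote the $j$-th largest gate.

**Lemma 2.** *If $jd\ge n$ and $\mu_j>0$, then for almost every $t$,*
$$\mu_ju_{(j)}^2\|\dot v\|\le-\tfrac{d}{dt}\|r\|,\qquad \big|\tfrac{d}{dt}u_{(j)}^3\big|\le-\tfrac5{\mu_j}\tfrac{d}{dt}\|r\|. \tag{4}$$
*Almost surely, $w(t)$ converges to an interpolant $w^\infty$. With $q=\lceil n/d\rceil$,*
$$\|w^\infty\|\le C_L(1+\|y\|)(1+\|X\|)(1+\mu_{q}^{-1})(1+\mu_{q-1}^{-1}). \tag{5}$$

The bound (5) degenerates when $n$ approaches a multiple of $d$. The next result explains why: the network uses as few groups as it can.

**Theorem 1.** *Suppose Assumption 1 holds and $\alpha\sqrt d\to0$. Let $q=\lceil\gamma\rceil$. There are random sets $A_1\subset\dots\subset A_q$ with $|A_j|=j$ such that:*

1. *Whp, $b_l\ge b_m$ for all $l\in A_j$ and $m\notin A_j$.*
2. *For each $j<q$, $\inf_t\|w(t)-\hat w^{A_j}\|\to0$ in probability.*
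3. *$\sup_t\|w_{A_q^c}(t)\|\to0$ in probability, and whp $\|w_l^\infty\|\ge c$ for all $l\in A_q$.*

If $w^\star$ has $s<\gamma$ nonzero groups, the path therefore passes through the oracle least-squares estimator, whose risk tends to $\sigma^2s/(\gamma-s)$. This requires neither orthogonality nor small block coherence.

## 4 Risk without Early Stopping

Our main result describes the risk at the end of the path.

**Theorem 2.** *Suppose Assumption 1 holds and $\alpha\sqrt d\to0$. Let $k\in\{1,\dots,L-1\}$.*

1. *If $\gamma$ is not an integer, then $R(w^\infty)\le C_\gamma$ whp.*
2. *If $\gamma=k$, then $R(w^\infty)\to\infty$ in probability.*
3. *There are $C,\epsilon_0>0$, independent of $\gamma$, such that for $0<|\gamma-k|<\epsilon_0$, whp*
$$\left|\frac{|\gamma-k|}{k\sigma_k^2}\,R(w^\infty)-1\right|\le C|\gamma-k|^{1/42}.$$

Adding null groups changes neither the locations of the existing poles nor their leading constants. In contrast, the variance $\sigma^2\gamma/(L-\gamma)$ of ridgeless regression vanishes as $L$ grows. Combining Theorem 2 with Lemma 1 gives the following.

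**Corollary 1.** *In case 2 of Theorem 2, whp there is no symmetric convex regularizer that $w^\infty$ minimizes among interpolants.*

The condition on $\alpha$ is needed only to separate groups of equal strength. The proof shows that $\alpha\to0$ suffices when the $b_l$ are distinct. In general, the scale $d^{-1/2}$ cannot be improved.

**Theorem 3.** *Suppose Assumption 1 holds, $w^\star=0$ and $\alpha\sqrt d\to\infty$. For every $\gamma\in(0,L)$, in probability,*
$$\|w^\infty-X^+y\|\to0,\qquad R(w^\infty)\to\frac{\sigma^2\gamma}{L-\gamma}.$$

On pure noise, then, $\alpha=d^{-0.49}$ gives ridgeless regression, while $\alpha=d^{-0.51}$ gives $L-1$ additional poles.

**Small groups.** In expectation, the divergence does not require large $d$.

**Theorem 4.** *Fix $n,d,L,\sigma$ and $w^\star$, with $d\ge2$ and $n<p$. If $d$ divides $n$, then $\mathbb E R(w^\infty)\to\infty$ as $\alpha\to0$. If $n$ is at distance at least $4$ from every positive multiple of $d$, then $\sup_{\alpha\le1}\mathbb E R(w^\infty)<\infty$.*

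## 5 Discussion

A DGLNN chooses its own model size, and it chooses the smallest one that interpolates. It thus places itself at an interpolation threshold every $d$ samples. The failure of the mirror-flow description has a statistical cost, and early stopping can improve the risk by an unbounded factor.

Our results concern gradient flow with a fixed number of groups. We do not determine the exact risk between the poles, or the behavior in the window $\alpha\asymp d^{-1/2}$. For fixed $d$, Theorem 4 concerns the mean and does not describe typical samples.

## A Proofs for Lemmas 1 and 2

**Proof for Lemma 1.** Let $m=\max_l\|w_l\|$, which we may assume is positive. Average over sign changes of all groups except a largest one, and then apply the symmetries. This shows that $\Psi\le\Psi(w)$ at every vector of norm $m$ supported on one group.

The same bound holds on the convex hull $\{x:\sum_l\|x_l\|\le m\}$. It is strict in the interior because $\Psi(0)<\Psi(w)$. The interpolant $X^+y$ therefore lies outside the interior, so $m\le\sqrt L\|X^+y\|$. Finally, $\|w\|\le\sqrt L\,m$. ∎

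**Proof for Lemma 2.** Keeping only the $j$ largest gates in (1) gives $\|\dot v\|\ge\mu_ju_{(j)}^2\|r\|$. Together with (3), this proves the first inequality in (4). The second follows from $|\dot u_{(j)}|\le\sqrt2\|\dot v\|$. Since $u_{(j)}\ge\alpha$, the residual decays exponentially and $v$ has finite length.

Let $A$ hold the $q-1$ largest gates at a given time. By (4), $\|w_{A^c}\|\le\sqrt L(1+5\|y\|/\mu_q)$. If $q>1$, we also have $\mu_{q-1}\|w_A\|\le2\|y\|+\|X\|\|w_{A^c}\|$. This gives (5). ∎

We record one more inequality. Applying $I-P_B$ to $y=r+Xw$ gives
$$\|r_B\|\le\|r\|+\|X\|\|w_{B^c}\|,\qquad\text{and hence}\qquad \varrho_j\le\|r\|+\sqrt L\|X\|\,u_{(j+1)}^3. \tag{6}$$

## B Analysis of a Dormant Group

A *$\Lambda$-drive* is a piecewise constant function $g:[0,\infty)\to\mathbb R^d$ with at most $L$ pieces such that $\Lambda^{-1}\le\langle g(s),g(t)\rangle\le\Lambda$ for all $s,t$. Consider
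$$\dot z=\phi(z)g(t),\qquad z(0)=0,$$
and let $T[g]$ be its blow-up time. Constants in this appendix depend only on $\Lambda$ and $L$.

**Lemma 3.** *Let $g$ and $g'$ be $\Lambda$-drives.*

*(a) We have $\frac{d}{dt}\|z\|\asymp\phi(z)$, $\langle z,g\rangle\asymp\|z\|$, and $T[g]-t\asymp\phi(z(t))^{-1/2}$. In particular, $T[g]\asymp1/\alpha$.*

*(b) Suppose $\langle g'(s),g'(t)\rangle\ge(1+\eta)^2\langle g(s),g(t)\rangle$ for all $s,t$, where $0\le\eta\le1$. Then $T[g]-T[g']\ge c\eta/\alpha$.*

*(c) There is $C_0$ with the following property. Suppose $\dot v=\phi(v)(g+h)$, $v(0)=0$, $\int_0^t\|h\|\le B$, and $T[g]-t\ge C_0B>0$. Then $\|v-z\|\le CB\phi(z)$ and $\phi(v)\le6\phi(z)$ on $[0,t]$.*

**Proof.** Let $\mathcal C$ be the convex cone generated by the values $g_i$ of $g$. Expanding in these generators gives
$$\langle a,b\rangle\ge\Lambda^{-2}\|a\|\|b\|\qquad(a,b\in\mathcal C). \tag{7}$$

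(a) Since $z\in\mathcal C$, the first two claims follow from (7). The third follows from $\int_{\|z\|}^\infty(\alpha^2+2x^2)^{-1}dx\asymp\phi(z)^{-1/2}$.

(b) The function $f=\phi(z)$ solves
$$f(t)=\alpha^2+2\int_0^t\!\!\int_0^tf(s)f(s')\langle g(s),g(s')\rangle\,ds\,ds'.$$
The Picard iterates started at $\alpha^2$ increase to $f$, and they are monotone in the positive kernel. Thus $f$ is monotone in the kernel, and it suffices to treat $g'=(1+\eta)g$. Its solution $z'$ satisfies $\phi(z')\ge\phi(z)$, so $z'-z\in\mathcal C$.

For $a\in\mathcal C$, define
$$\Theta_i(a)=\int_0^\infty\frac{ds}{\phi(a+sg_i)}\asymp\phi(a)^{-1/2}.$$
Then $\langle\nabla\Theta_i(a),g_i\rangle=-1/\phi(a)$. For $b\in\mathcal C$, (7) gives
$$-\langle\nabla\Theta_i(a),b\rangle=\int_0^\infty\frac{4\langle a+sg_i,b\rangle}{\phi(a+sg_i)^2}ds\asymp\|b\|\int_0^\infty\frac{4\langle a+sg_i,g_i\rangle}{\phi(a+sg_i)^2}ds=\frac{\|b\|}{\phi(a)}.$$
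Integrate along the segment from $z$ to $z'$. It follows that the numbers $D_i=\Theta_i(z)-\Theta_i(z')$ are nonnegative and comparable to one another.

While $g=g_i$, we have $\dot D_i=\eta$. There are at most $L$ pieces, so $D_i(t)\ge c\eta t$. By (a), $T[g]-t\ge c\,\Theta_i(z(t))\ge c\eta t$. Now let $t\uparrow T[g']\asymp1/\alpha$.

(c) Put $E=\|v-z\|/\phi(z)$ and $F=\phi(z(t))$. As long as $E\le F^{-1/2}$, we have $\|v-z\|\le\phi(z)^{1/2}$. Hence $\phi(v)\le6\phi(z)$ and
$$\dot E\le\Big[4\big(\|z\|\|g\|-\langle z,g\rangle\big)+2F^{-1/2}\phi(z)\|g\|\Big]E+6\|h\|.$$
On one piece, $z$ has a component $x\ge0$ along $g$ and a constant orthogonal component, of norm $\beta$. Since $dx=\phi(z)\|g\|\,dt$,
$$\int\big(\|z\|\|g\|-\langle z,g\rangle\big)dt\le\int_0^\infty\frac{\beta\,dx}{2(\beta^2+x^2)}\le\frac\pi4 .$$
By (a), the second term in the bracket integrates to at most $CF^{-1/2}\|z(t)\|\le C$. Grönwall's inequality gives $E\le CB$. Since $F^{-1/2}\ge cC_0B$, the condition $E\le F^{-1/2}$ never fails if $C_0$ is large. ∎

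## C Proof for Theorem 1

### C.1 Tracking the race

Start with $A_0=\emptyset$ and $T_0=0$. Suppose $A_0,\dots,A_j$ and $T_0<\dots<T_j$ are defined. For $l\notin A_j$, set
$$g_{l,j}(t)=\begin{cases}X_l^\top r_{A_i},&T_i\le t<T_{i+1},\ i<j,\\ X_l^\top r_{A_j},&t\ge T_j,\end{cases}\qquad \tau_{l,j}=T[g_{l,j}].$$
Let $T_{j+1}=\min_l\tau_{l,j}$. Provided the minimizer is unique, add it to $A_j$ to obtain $A_{j+1}$. Write $z_l$ for the solution driven by $g_{l,j}$; successive definitions agree up to the time at which the drive changes. Write $\bar r=r_{A_i}$ on $[T_i,T_{i+1})$.

**Proposition 1.** *Fix $\Lambda$ and $q\le L$. Take a sequence of deterministic problems with $\alpha\to0$ and $(q-1)d<n$. Suppose that for $0\le j<q$:*

- *(C1) $\|X\|,\|y\|\le\Lambda$; $s_{\min}(X_{A_j})\ge1/\Lambda$ if $j\ge1$; and $g_{l,j}$ is a $\Lambda$-drive for $l\notin A_j$.*
- *(C2) $\|r_{A_{j+1}\setminus\{m\}}\|\ge\|r_{A_j}\|-o(1)$ for $m\in A_{j+1}$.*
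- *(C3) $\tau_{l,j}-T_{j+1}\to\infty$ for $l\notin A_{j+1}$.*

*Then there are $c=c(\Lambda,L)>0$, times $t_1<\dots<t_q$, and $H\to\infty$ such that eventually, for $1\le j\le q$:*

*(a) $\|w(t_j)-\hat w^{A_{j-1}}\|\le1$ and $\|r(t_j)\|\le\|r_{A_{j-1}}\|-c$.*

*(b) The gates outside $A_j$ are $o(1)$ uniformly on $[0,t_j+H]$. Those in $A_j$ are at least $c$ on $[t_j,t_j+H]$.*

*(c) If $s_{\min}(X_{A_j})$ is bounded below, then $r(t_j+H)=r_{A_j}+o(1)$.*

**Proof.** We construct constants $M_j,B_j$ by induction so that three properties hold at $t_j=T_j-M_j$: statement (a), the bound $\int_0^{t_j}\|r-\bar r\|\le B_j$, and $\sup_{[0,t_j]}u_l=o(1)$ for $l\notin A_j$. For $j=0$, take $M_0=B_0=0$; statement (a) is void. Given stage $j$, write $A=A_j$ and $\omega=\max_{l\notin A}u_l$.

*Step 1: active groups stay active.* For $m\in A$, (6) gives
$$\|r_{A\setminus\{m\}}\|\le\|r\|+Cu_m^3+C\omega^3 .$$
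By (a), (C2) and monotonicity of the loss, the left side exceeds $\|r\|$ by a constant for all $t\ge t_j$. So there is a constant $\omega_0\le1$ such that $u_m\ge c$ whenever $t\ge t_j$ and $\omega\le\omega_0$.

*Step 2: the residual settles.* Suppose $s_{\min}(X_A)$ is bounded below and $\omega\le\omega_0$ on $[t_j,t]$. Step 1 and (2) give
$$\tfrac{d}{dt}\|P_Ar\|\le-c\|P_Ar\|+C\omega^4 .$$
Also $r-r_A=P_Ar-(I-P_A)X_{A^c}w_{A^c}$. Therefore
$$\|r(t)-r_A\|\le Ce^{-c(t-t_j)}+C\sup_{[t_j,t]}\omega^3,\qquad \int_{t_j}^t\|r-r_A\|\le C_1+C_1\int_{t_j}^t\omega^3. \tag{8}$$

*Step 3: dormant groups follow the race.* Let $j<q$. We have $T_{j+1}-T_j\to\infty$. For $j=0$ this holds because $T_1\asymp1/\alpha$. For $j\ge1$ it follows from (C3), since Lemma 3(a) gives
$$\tau_{l,j}-T_j\asymp\phi(z_l(T_j))^{-1/2}\asymp\tau_{l,j-1}-T_j .$$

Set $B_{j+1}=B_j+2\Lambda M_j+C_1+1$, and let $M=M_{j+1}$ be large. The constants below do not depend on $M$. Consider the maximal initial part of $[t_j,t_{j+1}]$ on which $\omega\le\omega_0$ and $\int_0^t\|r-\bar r\|\le B_{j+1}$. There, Lemma 3(c) applies to each $l\notin A$ with $h=X_l^\top(r-\bar r)$, and gives
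$$u_l\le\frac C{\tau_{l,j}-t},\qquad \|v_l-z_l\|\le\frac C{(\tau_{l,j}-t)^2}. \tag{9}$$
Thus $\omega\le C/M$ and $\int\omega^3\le C/M^2$. On $[t_j,T_j]$ we have $\|\bar r-r_A\|\le2\Lambda$, and on $[T_j,T_{j+1})$ we have $\bar r=r_A$. By (8), both defining inequalities are strict for large $M$, so they hold up to $t_{j+1}$. By (9) and (C3), the gates outside $A_{j+1}$ remain $o(1)$.

*Step 4: the loss drops.* Let $l$ be the new group, and evaluate at $t_{j+1}$. Lemma 3(a) and (9) give $\|z_l\|\asymp M^{-1}$ and $\langle w_l,X_l^\top r_A\rangle\ge cM^{-3}$. By (8), $\|r-r_A\|\le CM^{-3}+o(1)$. Hence
$$\|r\|^2=\|r_A\|^2-2\langle r_A,X_{A^c}w_{A^c}\rangle+\|r-r_A\|^2\le\|r_A\|^2-cM^{-3}+CM^{-6}+o(1).$$
Since $X(w-\hat w^A)=r_A-r$, (C1) also gives $\|w-\hat w^A\|\le CM^{-3}+o(1)$. Fixing $M$ large proves (a) and completes the induction.

Finally, $|\frac{d}{dt}u_l^{-1}|\le\sqrt2\Lambda^2$. Gates that are $o(1)$ at $t_j$ therefore remain so for a further time $H$, if $H\to\infty$ slowly enough. Step 1 gives (b), and (8) gives (c). ∎

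**Lemma 4.** *In Proposition 1, suppose that $r(t_q+H)=o(1)$ and $\varrho_{q-1}$ is bounded below. If $q<L$, suppose also that $(q+1)d\ge n$ and $\mu_{q+1}$ is bounded below. Then the gates outside $A_q$ are $o(1)$ uniformly in time, and those in $A_q$ stay bounded below after $t_q$.*

**Proof.** After $t_q+H$, (4) gives $u_{(q+1)}=o(1)$ if $q<L$, and (6) gives $u_{(q)}\ge c$. By continuity, the set of the $q$ largest gates cannot change. Earlier times are covered by Proposition 1(b). ∎

### C.2 Gaussian designs

For a fixed set $A$, write $y=X_Aw_A^\star+\xi_A$. The vector $\xi_A\sim N(0,\sigma_A^2I/n)$ is independent of $X_A$, where $\sigma_A^2=\sigma^2+\sum_{l\notin A}b_l^2$. We use three standard facts.

- **(F1)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
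- **(F2)** For $|A|=k$ and $|\gamma-k|\le\frac12$, the empirical law of the singular values of $X_A$ converges to a law whose density is bounded uniformly in $\gamma$. For $\gamma=k$ it is the quarter-circle law. This is the Marchenko–Pastur theorem.
- **(F3)** For $|A|=k\ne\gamma$, in probability (Belkin et al., 2020; Hastie et al., 2022),
$$R(\hat w^A)\to\sigma_A^2\frac{\min(k,\gamma)}{|\gamma-k|}+\sum_{l\notin A}b_l^2+\Big(1-\frac\gamma k\Big)_+\sum_{l\in A}b_l^2 .$$

There are only finitely many sets $A$. Statements that hold whp for each fixed set therefore also hold for the random sets $A_j$.

*Verification of (C1).* Rotate within groups so that $w_l^\star=b_le_1$, and write $X_l=[x_l,\tilde X_l]$. Then $\tilde X_l$ is independent of $y$ and of all other columns.

Take fixed sets $A\subseteq A'$ of sizes $j\le j'<\gamma$, and $l\notin A'$. Put $\theta_j=1-j/\gamma$. The law of large numbers gives $\|r_A\|^2\to\theta_j\sigma_A^2$ and $\langle x_l,r_A\rangle\to b_l\theta_j$. Since $\langle r_A,r_{A'}\rangle=\|r_{A'}\|^2$,
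$$\langle X_l^\top r_A,X_l^\top r_{A'}\rangle\to b_l^2\theta_j\theta_{j'}+\theta_{j'}\sigma_{A'}^2/\gamma . \tag{10}$$
The second term is the contribution of $\tilde X_l$, and it is positive. Together with (F1), this proves (C1) whp.

*Verification of (C2).* If $b_l>b_m$, then (10) and Lemma 3(b) give $\tau_{m,j}-\tau_{l,j}\ge c/\alpha$ whp. The race therefore takes groups in order of strength, which is part 1 of the theorem. So $A_j$ minimizes $\sigma_A$ among sets of size $j$, and $\|r_{A_j}\|=\varrho_j+o(1)$ for $j<q$. This proves (C2). If the $b_l$ are distinct, the same gap proves (C3) for any $\alpha\to0$.

*Verification of (C3).* Fix a deterministic ordered list of $j+1$ groups and a group $l$ outside it. Define $T_1,\dots,T_{j+1}$ by forcing this order, on the event that the resulting times are finite and increasing. These times do not depend on $\tilde X_l$. They equal the race times whenever the race begins with this list.

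Condition on everything except $\tilde X_l$. Let $Q$ be an orthonormal basis of the span of $r_{A_0},\dots,r_{A_j}$. The drive $g_{l,j}$ depends on $\tilde X_l$ only through the standard Gaussian matrix $\Gamma=\sqrt n\,\tilde X_l^\top Q$. Condition also on $\Gamma/\|\Gamma\|_F$. The remaining variable $\chi=\|\Gamma\|_F$ has a chi distribution, whose density is bounded by an absolute constant.

The inner products between values of the drive have the form $a_ia_{i'}+\chi^2e_{ii'}$, with $a_i$ and $e_{ii'}$ now fixed. Call a value of $\chi$ *good* if $\chi\le C\sqrt d$, the drive is a $\Lambda$-drive, and every $\chi^2e_{ii'}\ge1/\Lambda$. By (10), for large $\Lambda$ the realized value is good whp.

For two good values $\chi<\chi'$, the ratio of corresponding inner products is at least $1+c(\chi'-\chi)/\sqrt d$. Lemma 3(b) gives
$$\tau_{l,j}(\chi)-\tau_{l,j}(\chi')\ge\frac{c(\chi'-\chi)}{\alpha\sqrt d}.$$
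The good values with $|\tau_{l,j}-T_{j+1}|\le(\alpha\sqrt d)^{-1/2}$ therefore lie in an interval of length $C(\alpha\sqrt d)^{1/2}\to0$. A union bound over lists shows that the race is well defined and (C3) holds whp.

We can thus choose events of probability tending to one on which (C1)–(C3) hold at deterministic rates. Proposition 1 applies to every sequence of realizations in these events. Its parts (b) and (c) give part 2 of the theorem. For non-integer $\gamma$, (F1), Proposition 1(c) and Lemma 4 give part 3.

*The case $\gamma=q$.* To apply Lemma 4, we must still show that $r(t_q+H)\to0$. Let $A=A_q$ and fix $\delta>0$. By (F2), a truncated pseudoinverse of $X_A$ applied to $\xi_A$ gives, whp, a vector $x$ with $\|y-X_Ax\|\le\delta/2$ and $\|x\|\le C_\delta$.

While $t\in[t_q,t_q+H]$ and $\|r\|\ge\delta$,
$$\langle X_A^\top r,x-w_A\rangle\ge\|r\|\big(\|r\|-\delta/2-o(1)\big)\ge\delta^2/3 .$$
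Let $u_m\ge c$ be the smallest gate in $A$. Since $\mu_{q-1}\ge c$ and $\|Xw\|\le C$, we have $\|w_A\|\le Cu_m^3$. Hence $\|\dot v\|\ge u_m^2\|X_A^\top r\|\ge c_\delta/u_m$.

By Proposition 1(a), the newest gate is bounded at $t_q$, so (3) gives $u_m^2\le C(1+t-t_q)$. The loss therefore falls by at least $c_\delta\log(1+t-t_q)$. This forces $\|r\|<\delta$ within a bounded time. Since $\delta$ is arbitrary, the proof is complete. ∎

## D Proofs for Theorems in Section 4

### D.1 Proof of Theorem 2

Part 1 follows from (5) and (F1).

For part 2, let $A=A_k$. Theorem 1 gives $X_A(w_A^\infty-w_A^\star)=\xi_A+o(1)$. Fix a small $\delta>0$, and let $\Pi$ be the spectral projector of $X_AX_A^\top$ for $[0,\delta^2]$. By (F2) and independence, $\|\Pi\xi_A\|^2\ge c\delta$ whp. Since $\|\Pi X_A\|\le\delta$, we get $R(w^\infty)\ge c/\delta$ whp, for every such $\delta$.

For part 3, put $\epsilon=|\gamma-k|$ and $A=A_k$. Constants below are independent of $\epsilon$, and $o(1)$ refers to $d\to\infty$ with $\epsilon$ fixed. By (F3), $R(\hat w^A)=k\sigma_k^2/\epsilon+O(1)$ whp. It suffices to prove that whp
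$$\|w^\infty-\hat w^A\|\le C\epsilon^{-10/21}. \tag{11}$$

**To the right of the pole.** Here $q=k+1$, $\mu_{k+1}\ge c$ and $\varrho_k\le C\sqrt\epsilon$. At time $t_{k+1}$, Proposition 1(a) gives $\|w-\hat w^A\|\le1$ and $\|r\|<\varrho_k$. In particular, $\|v\|\le C\epsilon^{-1/6}$ at that time.

From then on, (6) gives $u_{(k+1)}^3\ge c(\varrho_k-\|r\|)$. By (4),
$$\int_{t_{k+1}}^\infty\|\dot v\|\le C\int_0^{\varrho_k}(\varrho_k-x)^{-2/3}dx\le C\epsilon^{1/6}.$$
The derivative of $v\mapsto w$ has norm at most $3\max_lu_l^2\le C\epsilon^{-1/3}$ along this path. So $w$ moves by at most $C\epsilon^{-1/6}$, which proves (11).

**To the left of the pole.** Here $q=k$, and $Z=X_A$ has full row rank with $s_{\min}(Z)\ge c\epsilon$. By Theorem 1,
$$r=Z(\tilde w-w_A),\qquad \tilde w:=Z^+(y-X_{A^c}w_{A^c})=Z^+y+o(1),$$
uniformly in time, and $\|Z^+y\|\le C\epsilon^{-1/2}$. Let $N$ be the projector onto $\ker Z$. We must bound $\|Nw_A^\infty\|$. Set
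$$\rho=\epsilon^{-1/7},\qquad \bar\rho=\epsilon^{-1/6}\log(1/\epsilon),\qquad \Phi=2\|v_A\|^2/k .$$

*Large gates are nearly equal.* Let $\mathcal E$ be the spectral subspace of $Z^\top Z$ for $[0,\rho^{-4}]$. By (F2), its dimension is at most $C\rho^{-2}d$. Given its dimension it is uniformly distributed, so it has the law of the column span of a Gaussian matrix. Apply (F1) to the $k$ blocks of that matrix. Whp, the group norms of every vector in $\mathcal E$ agree up to a factor $1+O(1/\rho)$.

Since $\|Zw_A\|\le C$, the distance from $w_A$ to $\mathcal E$ is at most $C\rho^2$. If $\|v_A\|\ge\rho$, then $\|w_A\|\ge c\rho^3$. The group norms of $w_A$, and hence of $v_A$, then agree up to a factor $1+O(1/\rho)$. Thus, whenever $\|v_A\|\ge\rho$,
$$u_l^2=\Phi\,(1+O(1/\rho))\quad(l\in A),\qquad \dot v_A=\Phi Z^\top r+e,\qquad \|e\|\le C\|\dot v_A\|/\rho. \tag{12}$$

*The accumulated error is small.* Consider a time interval that starts with $\|v_A\|=\rho$ and on which $\rho\le\|v_A\|\le\bar\rho$. On it,
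$$\|r\|^2=\langle Z^\top r,\tilde w-w_A\rangle\le C\bar\rho^3\|Z^\top r\|,\qquad \|Z^\top r\|\ge c\epsilon\|r\|,\qquad \|\dot v_A\|\ge c\rho^2\|Z^\top r\|.$$
With (3), these give
$$\int\|\dot v_A\|\le C\rho^{-2}\int_0^{\|y\|}\min\Big(\frac{\bar\rho^3}x,\frac1\epsilon\Big)dx\le C\rho^{-2}\bar\rho^3\log(1/\epsilon).$$
Hence $\int\|e\|\le C\epsilon^{-1/14}\log^4(1/\epsilon)\le\rho$ for small $\epsilon$. Since $NZ^\top=0$, we obtain $\|Nv_A\|\le2\rho$ throughout the interval.

*The level $\bar\rho$ is never reached.* We have
$$\tfrac12\tfrac{d}{dt}\|v_A\|^2=\langle w_A,Z^\top r\rangle=\langle\tilde w,Z^\top r\rangle-\|r\|^2 .$$
Multiplying by $\Phi$ gives $\frac1{2k}\frac{d}{dt}\|v_A\|^4\le\langle\tilde w,\dot v_A-e\rangle$. The length bound above does not depend on $d$, so replacing $\tilde w$ by $Z^+y$ costs $o(1)$ after integration. Thus
$$\|v_A\|^4\le\rho^4+C\epsilon^{-1/2}(\|v_A\|+2\rho)+o(1).$$
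It follows that $\|v_A\|\le C\epsilon^{-1/6}<\bar\rho$. The bounds $\|v_A\|\le C\epsilon^{-1/6}$ and $\|Nv_A\|\le2\rho$ therefore hold at all times.

If $\|v_A^\infty\|\le\rho$, then $\|Nw_A^\infty\|\le C\rho^3$. Otherwise (12) gives
$$\|Nw_A^\infty\|\le2\rho\Phi+C\Phi\|v_A^\infty\|/\rho\le C\epsilon^{-1/7-1/3}.$$
In both cases (11) follows. ∎

### D.2 Proof of Theorem 3

We compare (1) with a flow that has one shared gate:
$$\dot V=\Phi G,\quad V(0)=0,\quad \Phi=\alpha^2+\tfrac2L\|V\|^2,\quad W=\Phi V,\quad \tilde r=y-XW,\quad G=X^\top\tilde r .$$
Whp, $\|y\|$ and the singular values of $X$ lie in $[c,C]$. Since $\dot W=(\Phi^2I+\frac4L\Phi VV^\top)G$, we have
$$-\tfrac12\tfrac{d}{dt}\|\tilde r\|^2\ge\Phi^2\|G\|^2 .$$
The vector $V$ stays in the row space of $X$. So $W=X^+(y-\tilde r)$, and $V,\Phi,G$ are bounded.

*The comparison flow.* We have $\|G-G(0)\|\le C\Phi\|V\|$. Until $\|V\|$ reaches a small constant $c_0$, both $G$ and $V$ therefore lie in a narrow cone around $G(0)$. In this phase $\frac{d}{dt}\|V\|\asymp\Phi$, and the angle between $V$ and $G$ is $O(\Phi\|V\|)$. The phase lasts at most $C/\alpha$, has $\int\Phi\le C$, and lowers the loss by at least $cc_0^3$.

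After that drop, $\|W\|$ and $\Phi$ stay bounded below, so $\tilde r$ decays at a fixed exponential rate. Fix a small $\delta>0$, and let $t_\delta$ be the first time at which $\|\tilde r\|=\delta$. We have shown that
$$t_\delta\le C_\delta/\alpha,\qquad\int_0^{t_\delta}\Phi\le C_\delta,\qquad\|V\|\|G\|-\langle V,G\rangle\le C\Phi. \tag{13}$$

*Symmetry.* As $w^\star=0$, the law of $(X,y)$ is invariant under $X\mapsto XO$ for every orthogonal $O$. For each $t>0$, the directions of $V(t)$ and $G(t)$ are therefore uniform on the sphere. Let $\eta(t)$ be the largest of the numbers
$$\big|L\|V_l\|^2/\|V\|^2-1\big|,\qquad \big|L\|G_l\|^2/\|G\|^2-1\big|,\qquad l\in[L].$$
Then $\eta\le L$ and $\mathbb E\eta(t)\le C/\sqrt d$. Since $\alpha\sqrt d\to\infty$, we get $\int_0^{C_\delta/\alpha}\eta\to0$ in probability.

*Comparison.* Let $E=\max_l\|v_l-V_l\|/\Phi$. While $E\le1$,
$$|u_l^2-\Phi|\le\big(4\|V_l\|E+2E^2\Phi+\eta\big)\Phi,\qquad \|w-W\|\le C\Phi(E+\eta).$$
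Moreover,
$$\dot v_l-\dot V_l=(u_l^2-\Phi)G_l-u_l^2X_l^\top X(w-W).$$
Using $\dot\Phi/\Phi=\frac4L\langle V,G\rangle$ and $\|V_l\|\|G_l\|\le(1+\eta)\|V\|\|G\|/L$, we find
$$\dot E\le\tfrac4L\big(\|V\|\|G\|-\langle V,G\rangle\big)E+C\Phi E+C\eta .$$
By (13) and Grönwall's inequality, $\sup_{t\le t_\delta}E\to0$ in probability.

Thus whp $\|w(t_\delta)-X^+y\|\le C\delta$ and $\|r(t_\delta)\|\le2\delta$. The direction of $X^+y$ is uniform, so all gates are at least $c$ at time $t_\delta$. By (4) with $j=L$, they remain at least $c/2$, and the remaining length of $v$ is at most $C\delta$. Hence $\|w^\infty-X^+y\|\le C\delta$ whp for every small $\delta$. The limit of the risk is (F3) with $A=[L]$. ∎

### D.3 Proof of Theorem 4

**Away from the multiples.** A Gaussian matrix of fixed size $a\times b$ satisfies $\mathbb P(s_{\min}\le x)\le Cx^{|a-b|+1}$ (Chen & Dongarra, 2005). So $\mu_q^{-1}$ and $\mu_{q-1}^{-1}$ have all moments of order less than $5$. The claim follows from (5) and Hölder's inequality.

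**At a multiple.** Let $n=kd$. We construct an open set of data that already forces the expectation to diverge. Index the standard basis of $\mathbb R^n$ as $e_{l,i}$, with $l\le k$ and $i\le d$. Choose $a_1>\dots>a_k>0$, and consider the base point
$$X_l=[e_{l,1},\dots,e_{l,d}]\quad(l<k),\qquad X_k=\Big[e_{k,1},\dots,e_{k,d-1},\ \sum_{l<k}e_{l,d}\Big],$$
$$X_l=\tfrac12X_k\quad(l>k),\qquad y=\sum_{l\le k}a_le_{l,1}+e_{k,d}.$$
Because $d\ge2$, every drive is constant. It equals $a_le_1$ for $l\le k$ and $a_ke_1/2$ for $l>k$. A constant drive of norm $a$ blows up at time $\pi/(2\sqrt2\,\alpha a)$. The race therefore gives $A_j=[j]$, with gaps of order $1/\alpha$. For $m\le j<k$,
$$\|r_{A_{j+1}\setminus\{m\}}\|^2-\|r_{A_j}\|^2=a_m^2-a_{j+1}^2>0,$$
and for $m=j+1$ condition (C2) is an identity.

Every nonempty proper subset of $[k]$ has a design of full column rank, so these residuals are continuous in $(X,y)$ near the base point. By scaling, the numbers $\alpha\tau_{l,j}$ do not depend on $\alpha$, and they are also continuous. Thus (C1)–(C3) hold with $q=k$, as $\alpha\to0$, on a neighborhood $\mathcal O$ of the base point.

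For almost every point of $\mathcal O$, the square matrix $Z=X_{[k]}$ is invertible and $\mu_{k+1},\varrho_{k-1}>0$. Proposition 1(c) and Lemma 4 then give
$$w^\infty\to(Z^{-1}y,0)\qquad\text{as }\alpha\to0 .$$

At the base point, $Z$ has corank one and $y$ lies outside its range. So $\operatorname{adj}(Z)y\ne0$ there, and $\det Z$ vanishes with nonzero gradient. It follows that
$$\|Z^{-1}y\|^2=\frac{\|\operatorname{adj}(Z)y\|^2}{(\det Z)^2}$$
is not integrable over $\mathcal O$. The law of $(X,y)$ has a positive continuous density, so Fatou's lemma gives $\mathbb E R(w^\infty)\to\infty$. ∎
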